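# Nonstationary Multi-Armed Bandits with Latent Arm Classes: The Price of Class Search Is Additive

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender rarely knows which of its items are volatile. It has many candidate rules that might identify them, and the items selected by a rule change over time. We study $K$-armed bandits with a dictionary of $N$ overlapping, time-varying candidate classes and rewards chosen by an oblivious adversary. Suppose a comparator uses $M$ unknown classes, and switches $L_m$ times to arms of a class of average size $K_m$. Given only $M$, our algorithm has expected regret

$$\widetilde O\Big(\sqrt{MKT\log (2N)}+\sum_{m=1}^M\sqrt{L_mK_mT}\Big).$$

The cost of discovering the classes is thus additive, logarithmic in the size of the dictionary, and independent of the number of switches. Matching lower bounds determine the minimax rate up to logarithmic factors and show that the algorithm's search budget cannot be dispensed with.

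## 1 Introduction

When the best of $K$ arms switches $L$ times in $T$ rounds, the standard regret guarantee is $\widetilde O(\sqrt{LKT})$ (Auer et al., 2002, 2019). Every switch is charged for the whole catalog. Levy, Touitou and Rosenberg (2026) showed that this is avoidable when volatility is concentrated on a few items. For piecewise-stationary rewards and a *known* partition into $M$ classes with sizes $K_m$ and change budgets $L_m$, they obtain regret $\widetilde O(\sqrt{MT\sum_m(L_m+1)K_m})$. They also prove that searching across classes can cost $\Omega(\sqrt{MKT})$, and ask whether the classes can be learned online.

In applications, the classes are neither known nor fixed. Suppose that one of $N$ candidate rules correctly marks $k$ items as trending at each time, and that the trending set gradually sweeps through the catalog. No fixed partition describes this environment. Running Exp4 on all plausible comparators gives regret $\widetilde O(\sqrt{KT(L+\log N)})$. Corralling one algorithm per rule gives $\widetilde O(\sqrt{NLkT})$. Both methods multiply the cost of a switch by the size of a search space. This leads to our question: *can a learner pay once to discover where volatility lies, and then pay for each switch as if it had always known?*

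We show that it can, even for adversarial rewards. In the example above, our algorithm, *Boosted Class Search* (BCS), has regret $\widetilde O(\sqrt{KT\log N}+\sqrt{LkT})$. When $K=L=N=T^{2/3}$ and $k$ is constant, the bounds above exceed $T$, whereas ours is $\widetilde O(T^{5/6})$.

The difficulty is that an arm may be good for too short a time to test the whole catalog. Moreover, a good arm need not come from the right class, so one cannot eliminate classes by counterexamples. BCS first solves a weaker problem: recover a polylogarithmic fraction of the comparator's advantage over a given baseline. It then boosts this guarantee into a regret bound by stacking weak learners that receive geometrically increasing shares of the rounds.

**Summary of contributions.** Theorem 3.1 proves the additive bound for every dictionary. Corollary 3.2 applies it to latent partitions and to infinite classes of rules on item metadata. Theorem 5.1 determines the minimax rate. Theorem 5.2 shows that adapting to the size of the dictionary has a price, although adapting to the numbers of switches does not.

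### 1.1 Related Work

**Global and localized nonstationarity.** Auer et al. (2019) adapt to an unknown number of stochastic changes through randomly scheduled checks. Zhang (2026) obtains $O(\sqrt{LKT}\log^4T)$ for all $L$ simultaneously against an oblivious adversary. Up to logarithmic factors, his theorem is the case of ours with a single class containing every arm. When the dictionary is a known partition, our bound implies that of Levy et al. and improves it by a factor of up to $\sqrt M$.

**Small pools of good arms.** Bousquet and Warmuth (2002) track a small pool of experts under full information, and Zheng et al. (2019) treat bandits with sparse losses. For piecewise-stationary bandits and a pool of $n$ arms, Azizi et al. (2022) obtain $\widetilde O(n^{4/3}K^{1/3}L^{-1/3}T+n^{3/2}\sqrt{LT})$. Pools correspond to our dictionary of fixed singletons. A general dictionary also requires transferring evidence to arms that have never been seen to be good.

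**Model selection.** General corralling has polynomial overhead in the number of base algorithms (Agarwal et al., 2017). Luo et al. (2022) make it logarithmic for certain linear bandit algorithms. Marinov and Zimmert (2021) establish a trade-off for nested policy classes of the same shape as Theorem 5.2. They also show that an adaptive adversary prevents optimal adaptation to $L$, so Theorem 3.1 requires obliviousness.

**Techniques.** Challenging a baseline on dyadic intervals, with a prior that favors the baseline and with gains that pay for further exploration, appears in Zhang (2026). For skewed priors, see also Lattimore (2015). Levy et al. keep monitoring samples from influencing the process being monitored, as we do. Our class update resembles Winnow (Littlestone, 1988). Our layers are related to online greedy maximization (Streeter and Golovin, 2008) and online boosting (Beygelzimer et al., 2015; Brukhim and Hazan, 2021).

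## 2 Preliminaries

**Latent arm classes.** Let $T\ge K\ge2$. An *instance* consists of rewards $r_t(a)\in[0,1]$ and a *dictionary* of $N$ classes. Class $j$ is a sequence of sets $\mathcal A_j(t)\subseteq[K]$. Its *size* is

$$K_j=\max\Big\{1,\ \frac1T\sum_{t=1}^T|\mathcal A_j(t)|\Big\}.$$

**Online interaction protocol.** The instance is fixed before play. In round $t$, the learner sees the sets $\mathcal A_j(t)$, chooses an arm $a_t$, and observes only $r_t(a_t)$.

**Comparators and regret.** A *spell* is a triple $(a,I,j)$, where $I$ is an interval of rounds and $a\in\mathcal A_j(t)$ for all $t\in I$. A *comparator* $u$ is an ordered list of spells whose intervals cover $[T]$. The first listed spell containing $t$ is *in force* at $t$, and $u_t$ is its arm. We define

$$\operatorname{Regret}_T(u)=\sum_{t=1}^T\big(r_t(u_t)-r_t(a_t)\big).$$

Disjoint spells give ordinary switching comparators. Overlapping spells let a stable arm resume after an interruption without being counted again. We write $L_j$ for the number of spells of class $j$, $L=\sum_jL_j$, and $M=|\{j:L_j>0\}|$.

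**Additional notation.** Let $\Lambda=\lceil\log_2(2T)\rceil$. The notation $O(\cdot)$ hides absolute constants, and $\widetilde O(\cdot)$ also hides powers of $\Lambda$. Neither hides any dependence on $N$. A *dyadic interval* has the form $\{i2^e+1,\dots,(i+1)2^e\}$ for integers $i,e\ge0$.

## 3 The BCS Algorithm and Main Results

BCS receives a search budget $B\ge1$ and a probability distribution $\pi$ with full support on the dictionary. It runs several copies of one subroutine, called the *challenger*.

**The challenge game.** In round $t$, the challenger names an arm $z_t\in[K]$ or abstains ($z_t=0$), and then sees a signal $y_t(z_t)$. The vectors $y_t\in[-1,1]^K$ are independent of each other and of the challenger's coins. They have arbitrary fixed means $x_t$, which represent advantages over a baseline. We set $y_t(0)=x_t(0)=0$ and $x_I(a)=\sum_{t\in I}x_t(a)$. The challenger's *profit* is

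$$\mathbb E\sum_t x_t(z_t)=\mathbb E\sum_t y_t(z_t).$$

**Scales.** A *scale* is a tuple $s=(g,\ell,w,W)$ of numbers in $\{1,2,4,\dots\}$ with $g\le\ell$ and $w\ell\le W\le T$. The set $\mathcal S$ of scales has at most $\Lambda^4$ elements. At scale $s$, the dyadic intervals in $[T]$ of length $\ell$ are *blocks*, and those of length $W$ are *windows*. The scale targets arms that gain $g$ in each of $w$ blocks of a window, for a total of $G=gw$.

The challenger draws one scale uniformly at the start. The scale is *admissible* if

$$g^2w\ge2^{21}\Lambda^3W\qquad\text{and}\qquad GT\ge256BW.$$

At an inadmissible scale, and after the last complete window, the challenger abstains. Otherwise it uses the parameters

$$k=\Big\lfloor\frac{g^2}{720\Lambda\ell}\Big\rfloor,\quad h=\frac{5\Lambda g}{k},\quad \kappa=\frac{8\Lambda}{w},\quad \phi=\frac{\kappa hW}{\ell},\quad p=\min\Big\{1,\frac{BW}{\phi KT}\Big\},\quad \theta=\frac{256\phi p}{G}.$$

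Here $h$ will bound the cost of testing an arm in a block, and $\phi$ the cost of admitting an arm to a window. Admissibility gives $k\ge g^2/(1440\Lambda\ell)$, and therefore

$$1\le k\le g,\qquad \phi\le\frac{2^{16}\Lambda^3W}{G}\le\frac g{32},\qquad \theta K\le1,\qquad G\le W. \tag{1}$$

**Mechanism 1: parallel tests.** At the start of a block, some arms request a test. The $k$ requesting arms of lowest index, or all of them if there are fewer, are *served*. They receive lanes $1,2,\dots$ in index order. Each round independently goes to each of the $k$ lanes with probability $1/(2k)$, and otherwise is a *harvest* round.

In a lane's rounds, the challenger names that lane's arm. The lane's *score* is $2k$ times the sum of its signals in the block. A lane closes once its score falls below $-3\Lambda g$. The challenger abstains on closed and unused lanes. An arm *succeeds* if its lane never closes and its final score is at least $3g/4$. The succeeding arm of lowest index, if any, *wins* the block.

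In harvest rounds, the challenger runs a fresh copy of Exp3 on the served arms and abstention. It uses losses $(1-y_t)/2$ and learning rate $16\Lambda/g$. Its prior puts mass $1/(2T)$ on each served arm and the rest on abstention.

**Mechanism 2: retesting winners.** At the start of a window, some arms are *admitted*. In each block, each admitted arm independently requests a test with probability $\min\{1,\kappa(1+i)\}$, where $i$ is its number of wins so far in this window. The arm of lowest index with at least $w/4$ wins, if any, is the window's *champion*.

**Mechanism 3: class weights.** Class $j$ has a weight $v_j$, initially $p\pi_j/T$. For a window $J$, let $\mathcal A_j(J)$ be the set of arms that belonged to class $j$ throughout the preceding window. This set is empty for the first window. Each arm is admitted independently with probability

$$\alpha(a)=\min\{1,p+q(a)\},\qquad q(a)=\sum_{j:\,a\in\mathcal A_j(J)}v_j.$$

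After the window, every $v_j$ is multiplied by $e^{-\theta|\mathcal A_j(J)|}$. If there is a champion $a$, each $v_j$ with $a\in\mathcal A_j(J)$ is also multiplied by $1+p/(p+q(a))$, using the value $q(a)$ from the start of the window.

**Mechanism 4: geometric layering.** Set $\gamma=1/(3328\Lambda|\mathcal S|)$ and $n=\lceil\gamma^{-1}\ln T\rceil$. Let $\epsilon_0,\dots,\epsilon_n$ be probabilities with $\epsilon_i\propto(1-\gamma)^{n-i}$. BCS runs $n$ challengers with independent coins. Round $t$ proceeds as follows.

1. Set $a_t^0=1$.
2. For $i=1,\dots,n$, obtain challenger $i$'s choice $z_t^i$ and draw a fair sign $\sigma_t^i$. Set $a_t^i=z_t^i$ if $z_t^i\ne0$ and $\sigma_t^i=+1$. Otherwise set $a_t^i=a_t^{i-1}$.
3. Draw $\chi_t\sim\epsilon$ and play $a_t=a_t^{\chi_t}$.
4. Send challenger $i$ the signal $\sigma_t^i\,r_t(a_t)$ if $\chi_t=i$ and $z_t^i\neq0$. Otherwise send it $0$.

Each round takes $\widetilde O(NK)$ arithmetic operations.

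**Theorem 3.1 (Regret of BCS).** *For every instance and every comparator $u$,*

$$\mathbb E[\operatorname{Regret}_T(u)]=O(\Lambda^{16}\,\Gamma),\qquad \Gamma:=B+\frac{KT}{B}\sum_{j:L_j>0}\ln\frac2{\pi_j}+\sum_j\sqrt{L_jK_jT}.$$

*In particular, take $\pi$ uniform and $B=\sqrt{MKT\ln(2N)}$. Against every comparator that uses at most $M$ classes, the expected regret is*

$$\widetilde O\Big(\sqrt{MKT\ln(2N)}+\sum_j\sqrt{L_jK_jT}\Big).$$

**Corollary 3.2 (Learning the classes).**

(a) *Suppose rewards are independent, and their means are governed by an unknown partition into $M$ classes. Class $m$ has $K_m$ arms, and its means change in at most $L_m$ rounds. Given $M$ and any family of $N$ sets containing the classes, BCS has expected dynamic regret*
$$\widetilde O\Big(\sqrt{MKT\ln(2N)}+\sum_m\sqrt{L_mK_mT}\Big).$$

(b) *Suppose arms have features $f_{t,a}$, fixed in advance and revealed online. Let the candidate classes be $\{a:\psi(f_{t,a})=1\}$, where $\psi$ ranges over a family of Littlestone dimension $d\ge1$. Against comparators using at most $M$ of these classes, one can achieve expected regret*
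$$\widetilde O\Big(\sqrt{MdKT}+\sum_j\sqrt{L_jK_jT}\Big).$$

*Proof.* For (a), create one spell for each stationary segment of each class, using the class's best arm on that segment. List the spells by decreasing mean. Then $u_t$ is an optimal arm in every round, and class $m$ has at most $L_m+1$ spells. Apply Theorem 3.1 to each realization of the rewards, and use $\sum_m\sqrt{K_mT}\le\sqrt{MKT}$.

For (b), Ben-David et al. (2009) construct at most $\sum_{i\le d}\binom{KT}{i}$ deterministic online predictors that receive no labels. On every sequence of $KT$ features, each $\psi$ agrees everywhere with one of them. Use these predictors as the dictionary. ∎

## 4 Regret Analysis

We first show that a challenger recovers a fixed fraction of any comparator's advantage, and then analyze the layering. Lemmas 4.1–4.4 are proved in Appendix A.

### 4.1 Foundations: Accurate Tests and Their Cost

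Let $P_s$ be the challenger's profit given scale $s$. At an admissible scale, let $H$ be the expected number of wins and $Z$ the expected number of requests. A block $I$ is *good for* $a$ if $x_I(a)\ge g$ and $x_{I'}(a)\ge-2\Lambda g$ for every prefix $I'$ of $I$.

**Lemma 4.1 (Tests).** *Fix an admissible scale. There is an event $\mathcal C$ of probability at least $1-1/T$, determined by the signals and lane draws, on which every served arm succeeds in every block that is good for it. Moreover, $P_s\ge gH/8-hZ-1$.*

**Lemma 4.2 (Wins pay for the search).** *At an admissible scale, $hZ\le B+1+gH/16$. Consequently, $gH\le16(P_s+B+2)$.*

**Proof intuition.** A win certifies a gain that the harvest collects. Part of this gain pays for retesting the winner, and part pays for increasing the weights of its classes. Only the uniform admission probability $p$ is charged to $B$.

### 4.2 Controlling the Comparator's Advantage

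A *mark* at scale $s$ is a triple $(J,a,j)$ such that $a\in\mathcal A_j(J)$ and window $J$ contains at least $w$ blocks that are good for $a$. A *marking* is a set of marks with distinct windows.

**Lemma 4.3 (Marks produce wins).** *Let $\mathcal J$ be a marking at an admissible scale, and let $\mathcal M$ be the set of classes appearing in it. Then*

$$G|\mathcal J|\le13gH+4B+5+2^{26}\Lambda^3\sum_{j\in\mathcal M}\Big(\frac{KT}{B}\ln\frac{2T^2}{\pi_j}+\frac{K_jT}{G}\Big).$$

**Proof intuition.** If other arms crowd out the marked arm, the challenger is winning or spending heavily, and Lemma 4.2 relates spending to wins. If the marked arm is admitted with certainty and is not crowded out, it probably wins many blocks. In the remaining case, its class gains $\Omega(p)$ in expected log-weight, which cannot happen too often.

**Lemma 4.4 (Comparators produce marks).** *For every comparator and every array of means, there are markings $(\mathcal J_s)_{s\in\mathcal S}$ such that:*

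1. *class $j$ appears in at most $3L_j$ marks of $\mathcal J_s$;*
2. *$w|\mathcal J_s|\le5\Lambda L$;*
3. *$\sum_tx_t(u_t)\le11\Lambda^2L+8\Lambda\sum_sG|\mathcal J_s|$.*

*Here $w$ and $G$ take their values at scale $s$.*

### 4.3 Synthesis: From a Fraction of the Advantage to a Regret Bound

Since $K_j\ge1$, we have $\sqrt{LT}\le\Gamma$. Theorem 3.1 is therefore trivial when $L>T$. Assume $L\le T$, so that also $L\le\Gamma$.

**Proposition 4.5 (Weak guarantee).** *For an absolute constant $C$ and every array of means, the challenger's profit is at least $2\gamma\sum_tx_t(u_t)-C\Lambda^4\Gamma$.*

*Proof.* Take the markings of Lemma 4.4. We claim that every scale satisfies

$$G|\mathcal J_s|\le208P_s+O(\Lambda^4\Gamma). \tag{2}$$

Suppose $s$ is inadmissible, so $P_s=0$. Note that $|\mathcal J_s|\le T/W$. If $GT<256BW$, then $G|\mathcal J_s|\le256B$. If instead $g^2w<2^{21}\Lambda^3W$, then

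$$(G|\mathcal J_s|)^2=g^2w\cdot|\mathcal J_s|\cdot w|\mathcal J_s|=O(\Lambda^4LT).$$

Now suppose $s$ is admissible. Remove the marks of every class with $G<\sqrt{K_jT/L_j}$. This lowers $G|\mathcal J_s|$ by at most $3\sum_j\sqrt{L_jK_jT}$. Each remaining class has $K_jT/G\le\sqrt{L_jK_jT}$. Lemmas 4.3 and 4.2 then give (2), since $\ln(2T^2/\pi_j)=O(\Lambda\ln(2/\pi_j))$.

The challenger's profit is $P=|\mathcal S|^{-1}\sum_sP_s$. Substituting (2) into Lemma 4.4 gives

$$\sum_tx_t(u_t)\le1664\Lambda|\mathcal S|\,\big(P+O(\Lambda^4\Gamma)\big),$$

which is the claim. ∎

*Proof of Theorem 3.1.* Let $R_i=\mathbb E\sum_t(r_t(u_t)-r_t(a_t^i))$ be the regret of layer $i$'s proposals over all rounds. By induction, $z_t^i$ and $a_t^i$ depend only on $\chi_1,\dots,\chi_{t-1}$ and on the coins and signs of layers $1,\dots,i$. In particular, they are independent of $\chi_t$, so

$$\mathbb E[\operatorname{Regret}_T(u)]=\sum_{i=0}^n\epsilon_iR_i.$$

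Fix $i\ge1$. Condition on the entire sequence $\chi$ and on all coins and signs of layers below $i$. The sequence $a^{i-1}$ is then fixed. Challenger $i$ faces a challenge game whose round-$t$ signal vector depends only on $\sigma_t^i$, with means

$$x_t(a)=\tfrac12\,\mathbf 1\{\chi_t=i\}\big(r_t(a)-r_t(a_t^{i-1})\big).$$

Apply Proposition 4.5 and remove the conditioning. The independence from $\chi_t$ gives

$$\mathbb E\sum_tx_t(u_t)=\tfrac12\epsilon_iR_{i-1},\qquad \mathbb E\sum_tx_t(z_t^i)=\epsilon_i(R_{i-1}-R_i).$$

It follows that

$$\epsilon_iR_i\le(1-\gamma)\epsilon_iR_{i-1}+C\Lambda^4\Gamma=\epsilon_{i-1}R_{i-1}+C\Lambda^4\Gamma.$$

Also, $\epsilon_0R_0\le(1-\gamma)^nT\le1$. Hence $\sum_i\epsilon_iR_i\le n+1+n^2C\Lambda^4\Gamma$. Since $n=O(\Lambda^6)$, the theorem follows. ∎

## 5 Lower Bounds

Both results in this section are proved in Appendix B.

**The minimax rate.** Fix integers $K_m\ge2$ and $1\le L_m\le T$ for $m\in[M]$, with $\sum_mK_m\le K$. Consider instances with at most $N$ classes, and comparators that use at most $M$ of them, the $m$-th having size at most $K_m$ and at most $L_m$ spells. Let $\mathcal R$ be the minimax expected regret when all these numbers are known.

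**Theorem 5.1 (Minimax regret).** *If $N\ge K^2$, then, up to powers of $\Lambda$, $\mathcal R$ equals*

$$\min\Big\{T,\ \sqrt{KT\sum_m\min\{L_m,\ln N\}}+\sum_m\sqrt{L_mK_mT}\Big\}.$$

**Intuition.** Roughly the first $\log N$ switches of a class can each require a search of the whole catalog. The remaining switches cost what they would cost if the classes were known.

**The search budget.** The next result concerns the term $KT\ln N/B$ in Theorem 3.1.

**Theorem 5.2 (Search trade-off).** *Let $N\ge(2T)^{16}$ and $B\ge\sqrt{KT}$. Suppose an algorithm has expected regret at most $B$ against the fixed arm $K$ on every instance with $N+1$ classes. Let*

$$64B\le R\le\min\Big\{\frac T{16},\ \frac{KT\ln N}{512B\ln(eK)}\Big\}.$$

*Then, on some such instance, its expected regret is at least $R/24$ against a comparator with two classes of size one and at most $1+64R^2/(KT)$ spells.*

**Intuition.** In a random dictionary, a few good arms say almost nothing about which class is right. A learner with a small search budget stops before its evidence becomes useful.

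**Tightness.** Add the class of all arms to the dictionary, give it prior mass $1/2$, and spread the rest uniformly. BCS then has regret $\widetilde O(B)$ against fixed arms. Against the comparators of Theorem 5.2, its regret is

$$\widetilde O\Big(B+\min\Big\{\sqrt{LKT},\ \frac{KT\ln N}{B}+\sqrt{LT}\Big\}\Big).$$

Theorem 5.2 shows that no algorithm can make the transition between these two terms substantially earlier.

## 6 Discussion and Future Work

Latent volatility classes can be learned at an additive price, even if they overlap, move over time, and have adversarial rewards. The guarantee is in expectation, and its logarithmic factor is too large for practical use.

Three questions remain. Our lower bounds concern the worst dictionary of a given size, and the price for a particular dictionary may be smaller. The running time is linear in $N$, so exponentially large dictionaries call for an oracle-efficient algorithm. Finally, contexts determine class membership here, but each spell plays one arm. Allowing a spell to follow a contextual policy appears to require a different test.

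## Appendix A: Proofs for Section 4

### A.1 Proof of Lemma 4.1

**Step 1: Concentration.** Fix an arm $a$ and a lane. The variables

$$2k\,\mathbf 1\{t\text{ goes to this lane}\}\,y_t(a)-x_t(a)$$

are independent and centered. Each has absolute value at most $3k$ and variance at most $2k$. By Bernstein's inequality and $g\le\ell$, their sum over a given prefix of a block exceeds $g/4$ in absolute value with probability at most

$$2\exp\Big(-\frac{g^2/32}{2k\ell+kg/4}\Big)\le2\exp\Big(-\frac{g^2}{72k\ell}\Big)\le2e^{-10\Lambda}.$$

Let $\mathcal C$ be the event that this happens for no arm, lane and prefix. There are at most $T^3$ choices, so $\mathbb P(\mathcal C)\ge1-1/T$.

On $\mathcal C$, the score of every open lane is within $g/4$ of its arm's prefix sum. Thus a served arm succeeds whenever the block is good for it. Conversely, an arm that succeeds in block $I$ has $x_I(a)\ge g/2$.

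**Step 2: Cost of the lanes.** By the closing rule, the signals received in one lane during one block sum to at least $-3\Lambda g/(2k)-1\ge-3\Lambda g/k$.

**Step 3: Profit of the harvest.** We use the standard Exp3 bound, which follows from the potential argument with $e^{-z}\le1-z+z^2/2$ for $z\ge0$. With $m$ actions, oblivious losses in $[0,1]$, importance-weighted loss estimates, prior $\nu$ and rate $\eta$, the expected regret to action $i$ over at most $\ell$ rounds is at most

$$\frac{\ln(1/\nu_i)}{\eta}+\frac{\eta m\ell}{2}.$$

Regret measured in signals is twice this quantity.

Condition on the history before block $I$ and on its served set $Q\ne\emptyset$. In signal units, the second term is at most $32\Lambda\ell|Q|/g\le|Q|g/k$. The first term is at most $|Q|\le|Q|g/k$ for abstention, and at most $g/8$ for a served arm. Arm $a$ has expected total signal $x_I(a)/2$ on harvest rounds. Hence the expected harvest profit is at least

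$$\frac g8\,\mathbf 1\{\exists a\in Q:\ x_I(a)\ge g/2\}-\frac{2|Q|g}{k}.$$

This also holds when $Q$ is empty.

On $\mathcal C$, the indicator equals one in every block with a winner. The complement of $\mathcal C$ costs at most $(g/8)(T/\ell)/T\le1$. Each served arm costs at most $(3\Lambda+2)g/k\le h$. Summing over blocks proves the lemma. ∎

### A.2 Proof of Lemma 4.2

An admission or a win raises one arm's request probability by at most $\kappa$, for at most $W/\ell$ blocks. Therefore

$$hZ\le\phi\,\big(\mathbb E[\#\text{admissions}]+H\big)\le\frac{\phi pKT}{W}+\phi\,\mathbb E\sum_J\sum_aq_J(a)+\phi H,$$

where $q_J$ is the value of $q$ in window $J$. The first term is at most $B$, and the last is at most $gH/32$.

For the middle term, use $\theta K\le1$ and $e^{-z}\le1-z/2$ on $[0,1]$. If window $J$ has champion $a$, the champion's update adds at most $q_J(a)p/(p+q_J(a))\le p$ to the total weight. Thus window $J$ changes $\sum_jv_j$ by at most

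$$-\frac\theta2\sum_aq_J(a)+p\,\mathbf 1\{J\text{ has a champion}\}. \tag{3}$$

The total weight starts at $p/T$ and stays nonnegative. Each champion has at least $w/4$ wins. Consequently,

$$\phi\,\mathbb E\sum_J\sum_aq_J(a)\le\frac{2\phi p}{\theta}\Big(\frac1T+\frac{4H}{w}\Big)=\frac G{128}\Big(\frac1T+\frac{4H}w\Big)\le1+\frac{gH}{32}.$$

This proves the first claim. The second follows from Lemma 4.1. ∎

### A.3 Proof of Lemma 4.3

Implement admissions and requests with independent uniform variables for each arm, which we call that arm's coins. Fix a mark $(J,a,j)$.

Call a block of $J$ *crowded* if an arm of index below $a$ wins it, or if at least $k$ such arms request a test. Let $F_J$ be the event that $\mathcal C$ holds and fewer than $w/4$ blocks of $J$ are crowded.

**Step 1: Crowding does not depend on the marked arm.** Within $J$, the requests, lanes, scores and wins of arms below $a$ do not depend on the coins of $a$ in $J$. This follows by induction over blocks: lanes and wins are awarded in index order, and an arm's request probability depends only on its own admission and wins.

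Condition on all randomness except the coins of $a$ in $J$. This determines $F_J$, the crowded blocks, and the admission probability $\alpha(a)$.

**Step 2: The marked arm often becomes champion.** Suppose $F_J$ holds and $a$ is admitted. More than $3w/4$ blocks are good for $a$ and not crowded. In each of them, a request by $a$ is served, succeeds, and wins.

While $a$ has exactly $i$ wins, the expected number of these blocks in which it makes no request is at most $1/(\kappa(i+1))$. The expected total number of such omissions is therefore at most $(1+\ln T)/\kappa\le w/8$. By Markov's inequality, $a$ wins at least $w/4$ blocks with probability at least $1/2$. On $F_J$, no arm of lower index has that many wins.

Thus, on $F_J$, arm $a$ becomes champion with conditional probability at least $\alpha(a)/2$.

**Step 3: Growth of the class weight.** Let $\delta_J=\ln(1+p/(p+q_J(a)))$ if $a$ is champion, and let $\delta_J=0$ otherwise. Suppose $F_J$ holds.

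- If $\alpha(a)<1$, then $p<1$ and $\alpha(a)=p+q_J(a)$. Since $\ln(1+z)\ge z/2$ on $[0,1]$, the conditional expectation of $\delta_J$ is at least $p/4$.
- If $\alpha(a)=1$, there is a champion with conditional probability at least $1/2$.

Removing the conditioning gives

$$\mathbb P(F_J)\le\mathbf 1\{p<1\}\frac4p\,\mathbb E\delta_J+2\,\mathbb P(J\text{ has a champion}). \tag{4}$$

By (3), $v_j$ never exceeds $2pT$, and it starts at $p\pi_j/T$. Also, $\sum_J|\mathcal A_j(J)|\le K_jT/W$, because each arm counted belonged to class $j$ throughout the preceding window. Hence, on every realization, the sum of $\delta_J$ over the marks of class $j$ is at most

$$\ln\frac{2T^2}{\pi_j}+\frac{\theta K_jT}{W}.$$

When $p<1$, (1) gives $4G/p\le2^{18}\Lambda^3KT/B$ and $4G\theta/(pW)\le2^{26}\Lambda^3/G$. The expected number of champions is at most $4H/w$. Summing (4) over the distinct marked windows yields

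$$G\sum_{\mathcal J}\mathbb P(F_J)\le8gH+2^{26}\Lambda^3\sum_{j\in\mathcal M}\Big(\frac{KT}B\ln\frac{2T^2}{\pi_j}+\frac{K_jT}{G}\Big).$$

**Step 4: The remaining windows.** The expected total number of crowded blocks is at most $H+Z/k$, and $G|\mathcal J|\le T$. Markov's inequality, $g/k\le h$, and Lemma 4.2 give

$$G\sum_{\mathcal J}\mathbb P(F_J^c)\le1+4g\Big(H+\frac Zk\Big)\le5gH+4B+5.$$

Adding the last two displays proves the lemma. ∎

### A.4 Proof of Lemma 4.4

**Step 1: Windows.** Fix a spell $(a,I,j)$. Call a dyadic interval *interior* if both it and the preceding dyadic interval of the same length lie in $I$. The maximal interior intervals partition $I$ minus its first round. Call them the spell's windows. Each of them satisfies $a\in\mathcal A_j(J)$.

If a dyadic interval in $I$ has three intervals of its length to its left and one to its right, all inside $I$, then its parent is interior. So among the dyadic intervals of a given length in $I$, only the second, third and last can be maximal interior intervals. A spell therefore has at most three windows of each length, and at most $3\Lambda$ in total.

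**Step 2: Pieces.** A *piece* is a maximal subinterval of a spell's window on which that spell is in force. The spell in force changes only at endpoints of spells. Hence there are at most $2L+3\Lambda L\le5\Lambda L$ pieces. They are disjoint and cover all but at most $L$ rounds.

In a piece with arm $a$, choose a dyadic subinterval $I^*$ maximizing $g^*=x_{I^*}(a)$. The piece is a disjoint union of at most $2\Lambda$ dyadic intervals, so it contributes at most $2\Lambda\max\{g^*,0\}$ to $\sum_tx_t(u_t)$. The uncovered rounds and the pieces with $g^*<1$ together contribute at most $11\Lambda^2L$.

Give every other piece the *type* $(g,\ell)$, where $\ell=|I^*|$ and $g$ is the power of two with $g\le g^*<2g$. Every suffix of $I^*$ is a disjoint union of at most $\Lambda$ dyadic intervals, each with sum below $2g$. Every prefix therefore has sum at least $-2\Lambda g$, and $I^*$ is good for $a$.

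**Step 3: Marks.** Consider a window $J$ of a spell $(a,I,j)$ and a type $(g,\ell)$ occurring among that spell's pieces in $J$. Round the number of these pieces down to a power of two $w$. Put the mark $(J,a,j)$ in the marking for scale $(g,\ell,w,|J|)$.

The values $g^*$ of these pieces sum to less than $4G$, which proves claim 3. Claim 1 follows from Step 1, and claim 2 follows from the number of pieces.

It remains to check that marks at one scale have distinct windows. If two spells share a window, both their intervals contain it. The later-listed spell is then never in force there, so it produces no mark in that window. ∎

## Appendix B: Proofs for Section 5

### B.1 Proof of Theorem 5.1

**Upper bound.** Add the class of all arms with prior mass $1/2$, and spread the remaining mass uniformly. Reassign to this class every spell of a class with $L_m\le\ln N$. Theorem 3.1 with $B=\sqrt{KT\sum_m\min\{L_m,\ln N\}}$ gives the bound, and regret never exceeds $T$.

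**A common construction.** We use the standard block lower bound, in the form proved by Levy et al. (2026, Lemma C.1). Take $k\ge2$ candidate arms and $b\ge k$ rounds. Give a uniformly random candidate Bernoulli rewards with mean $\frac12+\frac1{8\sqrt2}\sqrt{k/b}$, and give all other arms Bernoulli rewards with mean $\frac12$. Every learner then has expected regret at least $\sqrt{kb}/(32\sqrt2)$ to the chosen arm. This also holds conditionally on any history given which the choice is uniform.

Given $\nu\ge1$ and $2\le k^*\le K$, concatenate $\nu'=\min\{\nu,\lfloor T/k^*\rfloor\}$ such epochs, each of length $\lfloor T/\nu'\rfloor$. Suppose each has between $\max\{2,k^*/2\}$ and $k^*$ candidates, determined by earlier choices. The comparator has one spell per epoch. Its last spell extends over any leftover rounds, where all rewards are equal. The expected regret is

$$\Omega\big(\min\{T,\sqrt{\nu k^*T}\}\big). \tag{5}$$

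By averaging, some fixed instance and comparator attain this bound.

**Discovering the classes.** Let $d=\lfloor\ln N/\ln K\rfloor-1$. Since $N\ge K^2$, we have $d\ge\max\{1,\ln N/(3\ln K)\}$. Use all $K$ arms as candidates, take $\nu=\sum_m\min\{L_m,d\}$, and allot at most $\min\{L_m,d\}$ epochs to each $m$.

For each $m$, put into the dictionary one class of size one for every possible sequence of chosen arms in its epochs. This uses at most $MK^d\le N$ classes and makes the comparator legal. By (5),

$$\mathcal R=\Omega\Big(\min\Big\{T,\sqrt{KT\Lambda^{-1}\textstyle\sum_m\min\{L_m,\ln N\}}\Big\}\Big).$$

**Tracking within known classes.** Take disjoint fixed classes of sizes $K_m$. Group them by $\lfloor\log_2(L_m/K_m)\rfloor$, which gives at most $2\Lambda$ groups. By Cauchy–Schwarz, some group has total budget $L^*$ and total size $K^*$ with

$$\sqrt{L^*K^*}\ge\frac1{2\Lambda}\sum_m\sqrt{L_mK_m}.$$

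Take $\nu=\lceil L^*/4\rceil$. In each epoch, the candidates are the arms of this group's classes that still have unused budget. Exhausted classes have total budget below $L^*/4$. The ratios $L_m/K_m$ in the group differ by a factor of at most two, so exhausted classes have total size at most $K^*/2$. Thus (5) applies with $k^*=K^*$.

The larger of the two lower bounds proves the theorem. ∎

### B.2 Proof of Theorem 5.2

**Construction.** Let $K'=K-1$, $\varepsilon=R/T$, and $\ell=\lfloor K'/(8\varepsilon)\rfloor$. The assumptions imply $K'/(16\varepsilon)\le\ell\le T/2$. Divide time into $S=\lfloor T/\ell\rfloor$ blocks of length $\ell$, followed by any leftover rounds.

In block $b$, class $j\in[N]$ is the singleton $\{Y_{j,b}\}$, where the $Y_{j,b}$ are independent and uniform on $[K']$. These classes are empty in leftover rounds. Class $N+1$ is always $\{K\}$.

Arm $K$ always pays $1/2$. Each block has a *candidate* in $[K']$ and is independently *live* with probability $\varepsilon$. The candidate pays $1$ throughout a live block. All other rewards are $0$.

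Under $\mathbb P_j$, the candidate in block $b$ is $Y_{j,b}$. Under $\mathbb P_0$, the candidates are uniform and independent of everything else. Let $\overline{\mathbb P}=N^{-1}\sum_{j=1}^N\mathbb P_j$.

**Step 1: Little search under $\mathbb P_0$.** A *probe* is a pull of an arm in $[K']$ in a block where no reward $1$ has yet been seen. A *hit* is a probe that pays $1$.

After $m$ distinct unsuccessful probes in a block, the next probe hits with probability at most $(\varepsilon/K')/(1-\varepsilon m/K')\le2\varepsilon/K'$. The regret to arm $K$ is at least $\frac12\#\text{probes}-\ell\,\#\text{hits}$. Since $2\varepsilon\ell/K'\le1/4$, the assumed guarantee gives

$$\mathbb E_0[\#\text{probes}]\le4B,\qquad\mathbb E_0[\#\text{hits}]\le8\varepsilon B/K'.$$

Set $h_0=64\varepsilon B/K'$. Let $\mathcal E_b$ be the event that the first $b$ blocks contain fewer than $32B$ probes and fewer than $h_0$ hits. By Markov's inequality, $\mathbb P_0(\mathcal E_S)\ge3/4$.

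**Step 2: Little search under $\overline{\mathbb P}$.** Include the learner's random seed and the revealed classes in the transcript. Let $f_b(a)$ be the likelihood of block $b$'s observations given candidate $a$, divided by the average of this likelihood over $a\in[K']$. Then $\sum_af_b(a)=K'$, so $f_b\le K'$. In a block with $m$ distinct probes and no hit, we also have

$$f_b\le(1-\varepsilon m/K')^{-1}\le e^{2\varepsilon m/K'}.$$

The likelihood ratio of $\mathbb P_j$ to $\mathbb P_0$ after $b$ blocks is $X_{j,b}=\prod_{b'\le b}f_{b'}(Y_{j,b'})$. On $\mathcal E_b$, the upper bound on $R$ gives $X_{j,b}\le(eK)^{h_0}\le N^{1/4}$.

Write $\overline X_b=N^{-1}\sum_jX_{j,b}$. Then

$$\overline X_b-\overline X_{b-1}=\sum_af_b(a)\zeta_a,\qquad\zeta_a=\frac1N\sum_jX_{j,b-1}\Big(\mathbf 1\{Y_{j,b}=a\}-\frac1{K'}\Big).$$

Given the first $b-1$ blocks, the summands of $\zeta_a$ are independent and centered. On $\mathcal E_{b-1}$, the conditional expectation of $|\zeta_a|$ is therefore at most $N^{-1/4}$. Using $f_b\le K$,

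$$\overline{\mathbb P}(\mathcal E_S)=\mathbb E_0[\overline X_S\mathbf 1_{\mathcal E_S}]\ge\mathbb P_0(\mathcal E_S)-SK^2N^{-1/4}\ge\frac34-\frac1{32}.$$

**Step 3: Regret.** Under $\mathbb P_j$, give the comparator one spell of class $j$ for each live block, followed in the list by the spell $(K,[T],N+1)$. It is optimal in every round, so the regret is nonnegative.

The number of live blocks is binomial with mean $\lambda=\varepsilon S$. Our parameter choices give

$$\frac{4\varepsilon R}{K'}\le\lambda\le\frac{32R^2}{KT}.$$

Since $R\ge64B\ge64\sqrt{KT}$, this implies $\lambda\ge4h_0$ and $\lambda\ge4\cdot64^2$. By Chebyshev's inequality, with $\overline{\mathbb P}$-probability at least $2/3$, the event $\mathcal E_S$ holds and the number of live blocks lies in $[\lambda/2,2\lambda]$.

In that case, at least $\lambda/4$ live blocks have no hit. Each costs at least $\ell/2$, so the regret is at least $\lambda\ell/8\ge R/16$. By averaging, some instance with at most $2\lambda$ live blocks has expected regret at least $R/24$. ∎
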